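\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ke}{\kappa_\epsilon}
\newcommand{\Toep}{\mathcal{T}}

\title{Learning Markov Parameters from $(1+\epsilon)mT$ Samples\\ of One Gaussian Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work studies how long one trajectory must be for least squares to learn the first $T$ Markov parameters of a stable linear system with $m$ white Gaussian inputs. The regression has $d=mT$ unknowns per output. Existing guarantees bound the smallest eigenvalue of its Hessian, and they require at least of order $T\log T$ rows. We prove that $N\ge(1+\epsilon)d$ rows suffice for all $m$ and $T$, provided $N-d$ exceeds an absolute constant. For inputs of unit variance, the expected trace of the inverse Hessian is
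\[
\frac{d}{N-d-1}\,\bigl(1+O_\epsilon(T/N)\bigr).
\]
The leading factor is the exact value for $N$ independent rollouts. Apart from the truncation of the impulse response, the mean squared error is therefore $O_\epsilon(d/N)$ times the peak noise-to-input power ratio, with no logarithmic factor. If each of several workers holds a stretch of the trajectory of this length, one round of averaging gives the same order of error, for any number of workers. Our constants grow exponentially in a power of $1/\epsilon$.
\end{abstract}

\section{Introduction}
Fitting an impulse response by least squares is among the oldest ways to build a dynamic model from data. It is also the first step of many modern identification methods, which estimate the Markov parameters and then realize a state-space model from them. The length of the experiment fixes both the accuracy of this step and the size of the problem that has to be stored and solved.

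\citet{WA21} observed that the lengths prescribed by non-asymptotic theory produce very large regressions, and they proposed to solve these by distributed Hessian sketching. We examine the prescription itself. Counting unknowns shows that $mT$ rows are necessary. We show that any fixed factor more is sufficient, and we compute the error. This also simplifies the distributed problem, because a short stretch of the trajectory is then a good enough data set for one worker.

\subsection{Problem Setting}
\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $M^+$ for the pseudo-inverse. The symbols $c,c_0,c_1,c_2$ denote positive absolute constants, and $O(\cdot)$ and $\lesssim$ hide such constants. For $\epsilon\in(0,1]$, the symbol $\ke$ denotes a number that depends only on $\epsilon$, may change from line to line, and satisfies
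\[
1\le\ke\le\exp\bigl(O(\epsilon^{-2}\log(2/\epsilon))\bigr).
\]

Consider the system
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t+v_t,\qquad x_0=0,
\end{equation}
where $A\in\R^{n\times n}$ has spectral radius less than one. The vectors $u_t\sim\mathcal N(0,\sigma_u^2I_m)$, $w_t\sim\mathcal N(0,\sigma_w^2I_n)$ and $v_t\sim\mathcal N(0,\sigma_v^2I_p)$ are mutually independent, and $\sigma_u,\sigma_v>0$. The target is
\[
G=[\,D\ \ CB\ \ CAB\ \cdots\ CA^{T-2}B\,]\in\R^{p\times d},\qquad d=mT .
\]
We observe $(u_t,y_t)$ for $1\le t\le\bar N=N+T-1$. The matrices $U\in\R^{N\times d}$ and $Y\in\R^{N\times p}$ have rows $[u_t^\top,u_{t-1}^\top,\dots,u_{t-T+1}^\top]$ and $y_t^\top$, for $T\le t\le\bar N$. The least-squares estimate is
\begin{equation}\label{eq:ls}
\hat G^\top=\operatorname*{argmin}_{X\in\R^{d\times p}}\|Y-UX\|_F^2=U^+Y .
\end{equation}

Let $\zeta_t=v_t+\sum_{j=0}^{t-1}CA^jw_{t-1-j}$ be the output noise. Our bounds involve its average power, its peak spectral power, and the energy of the neglected Markov parameters:
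\begin{gather*}
\bar\sigma^2=\frac1N\sum_{t=T}^{\bar N}\E\|\zeta_t\|^2,\qquad
\sigma_\infty^2=p\sigma_v^2+\sigma_w^2\max_\theta\|C(e^{i\theta}I-A)^{-1}\|_F^2,\\
\tau^2=\sum_{j\ge T-1}\|CA^jB\|_F^2 .
\end{gather*}
If $\sigma_w=0$, then $\bar\sigma^2=\sigma_\infty^2=p\sigma_v^2$. By stability, $\tau$ decays geometrically in $T$.

\subsection{Motivation}
Suppose that the rows of $U$ came from $N$ independent rollouts, with only the last output of each retained. The Hessian $U^\top U$ would then be a Wishart matrix, and
\begin{equation}\label{eq:wishart}
\E(U^\top U)^{-1}=\frac{I_d}{\sigma_u^2(N-d-1)}\qquad\text{for all }N\ge d+2 .
\end{equation}
That experiment takes $NT$ time steps. A single trajectory produces $N$ rows in $N+T-1$ steps, but $U$ is then block Toeplitz, and consecutive rows share all but one of their input vectors.

The usual analysis first establishes persistency of excitation, $U^\top U\succeq c\,\sigma_u^2NI$. This route cannot reach $N=O(d)$ in general. For $m=1$ and $N$ proportional to $T$, the smallest eigenvalue of $U^\top U/N$ tends to zero in probability \citep{OK24}. The same holds for every fixed $m$, as one sees by keeping the columns of a single input. The question is whether the poorly excited directions are numerous enough, or weak enough, to spoil the estimate.

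\subsection{Related work}
\textbf{System identification:} The bound of \citet{OO19}, on which \citet{WA21} rely, requires $N\gtrsim Tq\log^2(Tq)\log^2(Nq)$ with $q=m+n+p$. \citet{DMR21} reduced the requirement to order $T\log T$ for one input, and \citet{Lee22} obtained order $mT\log(mT)$ for several. Recent work on Markov parameters still passes through concentration of $U^\top U$ \citep{AJA26}. For systems with observed states, \citet{ZT26} give error bounds that match the central limit theorem. For independent rows, \citet{Mou22} expresses the minimax risk through the expected inverse Hessian and controls it by lower-tail estimates. We follow that plan for a Toeplitz design.

\medskip\noindent
\textbf{Random matrices:} With many inputs, $U$ is known to resemble a matrix with independent entries. \citet{Lou16} locates the singular values of complex Gaussian block Hankel matrices when $N$ is proportional to $mT$ and $T=O(N^\alpha)$, $\alpha<2/3$. The theory of \citet{BBvH23} locates them when $N/T\gg\log^3N$. These high-probability statements do not bound moments of the inverse, and they do not cover a bounded number of inputs with $N=O(d)$. We use a resolvent estimate of \citet{BBvH23} for the bulk of the spectrum. The new ingredient is the treatment of the small singular values.

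Two ideas in that treatment have precedents. \citet{RV09} sort unit vectors into levels and balance the entropy of each level against its small-ball probability. Localization in frequency underlies the analysis of the largest eigenvalue of a random Toeplitz matrix by \citet{SV13}, and it parallels the use of finite boxes in the study of Lifshitz tails \citep{KM07}.

\medskip\noindent
\textbf{Distributed optimization:} The method of \citet{WA21} builds on \citet{PW16} and \citet{BP20}, and it approaches \eqref{eq:ls} over several rounds. Averaging local estimates once is a classical alternative for independent data \citep{ZDW13,DS21}. Our contribution to that algorithm is its analysis on short stretches of one trajectory.

\subsection{Contribution}
The following results hold for white Gaussian inputs, whenever $N\ge(1+\epsilon)d$ and $N-d$ exceeds an absolute constant. No other relation between $m$, $T$ and $N$ is assumed.
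\begin{itemize}
\item We prove a frequency-wise form of persistency of excitation, which survives when the uniform form fails (Theorem~\ref{thm:pe}).
\item We show that \eqref{eq:wishart} holds for one trajectory within a factor $\ke$ in every direction, and in trace with relative error at most $\ke T/N$ (Theorem~\ref{thm:inv}).
\item We deduce the mean squared error of \eqref{eq:ls}, with no logarithm in the bound or in the required length (Theorem~\ref{thm:risk}).
\item When each worker's share of the rows meets the same condition, we show that one round of communication preserves the order $d/N$ of the noise error (Theorem~\ref{thm:dist}).
\end{itemize}

\section{Background}
We regard a vector $f\in\R^d$ as a filter $(f_0,\dots,f_{T-1})$ with taps in $\R^m$, so that
\[
(Uf)_t=\sum_{k=0}^{T-1}u_{t-k}^\top f_k .
\]
For a finitely supported sequence $f$ we write $f(\theta)=\sum_kf_ke^{ik\theta}$, and $|f(\theta)|$ for the Euclidean length of this value. Frequencies lie on the circle $\mathbb T=\R/2\pi\mathbb Z$, and $|\theta|\in[0,\pi]$ is the distance from $\theta$ to $0$. Integrals and measures on $\mathbb T$ are normalized to total mass one. Thus $\|f\|^2=\int|f(\theta)|^2d\theta$.

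For a real even function $\varphi$, let $\Toep_N(\varphi)$ be the real symmetric $N\times N$ Toeplitz matrix defined by $z^*\Toep_N(\varphi)z=\int\varphi(\theta)|z(\theta)|^2d\theta$. Computing covariances gives
\begin{equation}\label{eq:law}
Uf\sim\mathcal N\bigl(0,\ \sigma_u^2\,\Toep_N(|f(\cdot)|^2)\bigr).
\end{equation}

We will use the following comparison between a Gaussian matrix and its free model.

\begin{lemma}[{\citealp[Theorem 2.8]{BBvH23}}]\label{lem:bbvh}
Let $X=\sum_ig_iA_i$, where the $A_i$ are Hermitian matrices and the $g_i$ are independent standard Gaussians. Put
\[
\sigma(X)^2=\Bigl\|\sum_iA_i^2\Bigr\|,\qquad v(X)^2=\sup_{\|M\|_F\le1}\sum_i|\tr(A_iM)|^2 .
\]
Let $X_{\rm free}=\sum_iA_i\otimes s_i$, where $(s_i)$ is a free semicircular family with respect to a tracial state $\mathsf t$. Then, for $\operatorname{Im}z>0$,
\[
\bigl\|\E(z-X)^{-1}-(\mathrm{id}\otimes\mathsf t)\bigl[(z-X_{\rm free})^{-1}\bigr]\bigr\|
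\le\frac{\sigma(X)^2v(X)^2}{(\operatorname{Im}z)^5}.
\]
\end{lemma}

This bound deteriorates near the real axis, so by itself it gives no control of $(U^\top U)^{-1}$.

\section{Least Squares on Short Trajectories}
Our standing assumption is
\begin{equation}\label{eq:A}
0<\epsilon\le1,\qquad N\ge(1+\epsilon)d,\qquad N-d\ge2/c_0,
\end{equation}
where $c_0$ is the absolute constant of Theorem~\ref{thm:pe}. Alongside \eqref{eq:ls}, we analyze the distributed estimator in Algorithm~\ref{alg:avg}. Each worker stores $s+T-1$ consecutive samples and sends one $p\times d$ matrix.

\begin{algorithm}[h]
\caption{One-round averaging}\label{alg:avg}
\begin{algorithmic}[1]
\State \textbf{Inputs}: the $N=rs$ rows of $(U,Y)$, cut into $r$ blocks $(U_i,Y_i)$ of $s$ consecutive rows
\State \textbf{for} worker $i=1,\dots,r$ \textbf{do in parallel}
\State \quad Compute $\hat G_i=(U_i^+Y_i)^\top$ and send it to the central node
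\State \textbf{end for}
\State \textbf{Central node:} return $\bar G=\frac1r\sum_{i=1}^r\hat G_i$
\end{algorithmic}
\end{algorithm}

\subsection{Error Analysis}
The first theorem allows the level of excitation to vary with frequency. Some frequencies may be excited very weakly, but any given frequency is unlikely to be one of them.

\begin{theorem}\label{thm:pe}
There is an absolute constant $c_0>0$ such that the following holds under \eqref{eq:A}. There is a random function $\omega:\mathbb T\to[1,\infty]$, determined by the inputs, such that almost surely
\begin{equation}\label{eq:pe}
\|Uf\|^2\ge\sigma_u^2N\int\frac{|f(\theta)|^2}{\omega(\theta)}\,d\theta\qquad\text{for all }f\in\R^d .
\end{equation}
For every $\theta\in\mathbb T$ and every real $k$ with $1\le k\le c_0(N-d)$,
\begin{equation}\label{eq:mom}
\bigl(\E\,\omega(\theta)^k\bigr)^{1/k}\le\ke\exp\Bigl(\frac{kT}{c_0(N-d)}\Bigr).
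\end{equation}
\end{theorem}
\begin{proof}
All theorems of this section are proved in Appendix~\ref{sec:proofs}.
\end{proof}

\begin{remark}
Here is the reason that the threshold is $N=mT$. For a resolution $\eta>0$, define
\begin{equation}\label{eq:h}
h(f)=\frac T2\int\log\Bigl(1+\frac{|f(\theta)|^2}{T\eta^2}\Bigr)d\theta .
\end{equation}
To leading order in the exponent, a fixed unit filter satisfies $\|Uf\|\le\eta\sqrt N$ with probability at most $e^{-(N/T)h(f)}$. Within a narrow frequency band, and to the same order, at most $e^{mj}$ filters with $h(f)\le j$ can be distinguished at resolution $\eta$. The same functional governs both estimates, so a union bound succeeds when $N/T$ exceeds $m$ by a fixed factor.
\end{remark}

We next compare one trajectory with the benchmark \eqref{eq:wishart}.

\begin{theorem}\label{thm:inv}
Under \eqref{eq:A}, the matrix $U^\top U$ is almost surely invertible, and
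\begin{equation}\label{eq:matrix}
\frac{1}{\sigma_u^2N}\,I_d\preceq\E(U^\top U)^{-1}\preceq\frac{\ke}{\sigma_u^2N}\,I_d .
\end{equation}
Moreover,
\begin{equation}\label{eq:trace}
\E\tr(U^\top U)^{-1}=\frac{d}{\sigma_u^2(N-d-1)}\,(1+\delta),\qquad|\delta|\le\ke\frac TN .
\end{equation}
\end{theorem}

\begin{remark}
For fixed $\epsilon$, formula \eqref{eq:trace} is asymptotically exact whenever $N/T\to\infty$, however slowly. Since $N/T>m$, this includes every sequence with $m\to\infty$, whatever the horizon. When $N/T$ stays bounded, \eqref{eq:matrix} gives the correct order, but we do not identify the constant.
\end{remark}

The error of the estimated Markov parameters follows.

\begin{theorem}\label{thm:risk}
For the system \eqref{eq:sys}, under \eqref{eq:A},
\begin{equation}\label{eq:risk}
\E\|\hat G-G\|_F^2=\frac{\bar\sigma^2}{\sigma_u^2}\cdot\frac{d}{N-d-1}\,(1+\delta)+\beta,\qquad0\le\beta\le\ke\sqrt T\,\tau^2 .
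\end{equation}
The first term is at most $\ke\sigma_\infty^2d/(\sigma_u^2N)$. If $\sigma_w=0$, then $|\delta|\le\ke T/N$. In general,
\[
|\delta|\le\ke\Bigl(\frac1m+\frac{\sigma_\infty^2}{\bar\sigma^2}\,e^{-c_0(N-d)/T}\Bigr).
\]
If $\sigma_w=0$ and $\tau=0$, then no estimator based on $(U,Y)$ has a smaller worst-case mean squared error over $G\in\R^{p\times d}$ than $\hat G$. This minimax error is at least $p\sigma_v^2d/(\sigma_u^2N)$.
\end{theorem}

\begin{remark}
For $N<d$ the matrix $U$ has a kernel, and the minimax error is infinite. The factor $1+\epsilon$ in \eqref{eq:A} therefore cannot be replaced by a number below one.
\end{remark}

Because these bounds hold in expectation, they can be summed over workers without a union bound.

\begin{theorem}\label{thm:dist}
Suppose that \eqref{eq:A} holds with $s$ in place of $N$. For every $r\ge1$ and $N=rs$, the output of Algorithm~\ref{alg:avg} satisfies
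\[
\E\|\bar G-G\|_F^2\le\frac{\sigma_\infty^2}{\sigma_u^2}\cdot\frac dN\cdot\frac{s}{s-d-1}\Bigl(1+\ke\frac Ts\Bigr)+\ke\sqrt T\,\tau^2 .
\]
\end{theorem}

\begin{remark}
If $\sigma_w=0$ and $\tau=0$, this is within the factor $\frac{s}{s-d-1}(1+\ke T/s)$ of the minimax error on all $N$ rows, independently of $r$. Unlike iterative Hessian sketching, Algorithm~\ref{alg:avg} does not compute the minimizer \eqref{eq:ls}. Its guarantee concerns the distance to the true Markov parameters.
\end{remark}

\section{Conclusion}
With white Gaussian inputs, least squares on one trajectory has the order of error of independent rollouts under the near-minimal length condition \eqref{eq:A}. Without process noise or truncation error, the leading constants also agree as $N/T\to\infty$. Uniform persistency of excitation is not needed for either conclusion. Our bound on $\ke$ is large, whereas \eqref{eq:wishart} suggests growth of order $1/\epsilon$. The true dependence on $\epsilon$ remains open, as does the extension to closed-loop data.

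\appendix

\section{An Uncertainty Principle for Filters}
A filter with $T$ taps cannot have an arbitrarily narrow peak in frequency. We need this fact in terms of the functional \eqref{eq:h}.

\begin{lemma}\label{lem:unc}
Let $f\neq0$ have $T$ taps, and let $F=\max_\theta\frac12\log\bigl(1+|f(\theta)|^2/(T\eta^2)\bigr)$. Then
\[
h(f)\ge\tfrac1{10}F\min(F,T)\qquad\text{and}\qquad h(f)\ge T(F-T).
\]
\end{lemma}
\begin{proof}
By the Fej\'er--Riesz theorem, $1+|f(\theta)|^2/(T\eta^2)=|g(e^{i\theta})|^2$ for a polynomial $g$ of degree less than $T$ with no zeros in the closed unit disc. The function $\log|g|$ is harmonic there. Its boundary values are nonnegative, with maximum $F$ and mean $\log|g(0)|=h(f)/T$.

Let $y>0$. On the circle $|z|=e^{-y}$ the Poisson kernel is at most $\coth(y/2)\le1+2/y$, so $\log|g|\le(1+2/y)h(f)/T$ on that circle. The maximum principle for $z^{-T}g(z)$ on its exterior gives
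\[
F\le Ty+(1+2/y)\,h(f)/T .
\]
Taking $y=F/(2T)$ yields $h(f)\ge F^2T/(2F+8T)$, which implies the first bound.

For the second, write $g(z)=g(0)\prod_j(1-z/z_j)$ with $|z_j|>1$. Then $|g|\le2^T|g(0)|$ on the unit circle, so $F\le T+h(f)/T$.
\end{proof}

\section{Proofs and auxiliary results}\label{sec:proofs}
By scaling, we take $\sigma_u=1$ until Section~\ref{sec:last}. The first lemma bounds $U$ on a prescribed family of filters. Its bound has no factor $\log T$.

\begin{lemma}\label{lem:norm}
Let $N\ge mT$, let $R$ be a fixed real matrix with $T$ rows, and let $L\ge0$. Then
\[
\Prob\bigl(\|U(R\otimes I_m)\|>(3+L)\sqrt N\,\|R\|_F\bigr)\le e^{-L^2N/(2T)} .
\]
\end{lemma}
\begin{proof}
Let $R_j$ be the columns of $R$, and put $Z_j=U(R_j\otimes I_m)$. By \eqref{eq:law}, the $m$ columns of $Z_j$ are independent centered Gaussian vectors. Their common covariance has trace $N\|R_j\|^2$ and norm at most $T\|R_j\|^2$. The Chevet--Gordon inequality \citep[Proposition 10.1]{HMT11} states that $\E\|P\Omega Q\|\le\|P\|\|Q\|_F+\|P\|_F\|Q\|$ for a standard Gaussian matrix $\Omega$. Hence
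\[
\E\|Z_j\|\le(\sqrt N+\sqrt{mT})\|R_j\|\le2\sqrt N\|R_j\| .
\]
Each input coordinate occurs at most $T$ times in $U$, so $U$ is a $\sqrt T$-Lipschitz function of the inputs. The Gaussian Poincar\'e inequality gives $\E\|Z_j\|^2\le(4N+T)\|R_j\|^2\le5N\|R_j\|^2$.

Since $\|U(R\otimes I_m)\|^2\le\sum_j\|Z_j\|^2$, the norm $\|U(R\otimes I_m)\|$ has mean at most $3\sqrt N\|R\|_F$. It is $\sqrt T\|R\|_F$-Lipschitz in the inputs, and Gaussian concentration completes the proof.
\end{proof}

\begin{lemma}\label{lem:ball}
For every fixed $f\in\R^d$,
\[
\Prob\bigl(\|Uf\|\le2\eta\sqrt N\bigr)\le\exp\Bigl(\frac NT\bigl(2-h(f)\bigr)\Bigr).
\]
\end{lemma}
\begin{proof}
Put $\lambda=1/(T\eta^2)$ and $\varphi(\theta)=1+\lambda|f(\theta)|^2$. By Markov's inequality and \eqref{eq:law}, the probability is at most
\[
e^{2N/T}\,\E e^{-\lambda\|Uf\|^2/2}=e^{2N/T}\det\Toep_N(\varphi)^{-1/2}.
\]
It remains to apply Szeg\H{o}'s inequality $\log\det\Toep_N(\varphi)\ge N\int\log\varphi$. To verify that inequality, take an orthonormal eigenbasis $z_1,\dots,z_N$ of $\Toep_N(\varphi)$. Jensen's inequality gives $\log\int\varphi|z_j|^2\ge\int(\log\varphi)|z_j|^2$. Now sum over $j$ and use $\sum_j|z_j(\theta)|^2=N$.
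\end{proof}

The next proposition is the core of the argument. It treats filters that are concentrated in a frequency band. Define
\[
\Lambda_{N,T}(L)=\frac{N-mT}{T}\,L\min(L,T).
\]

\begin{proposition}\label{prop:band}
There is an absolute constant $c_1$ with the following property. Let $T$ be even, $N\ge mT$, $K\ge1$, $L\ge c_1\log(2K)$ and $\eta=e^{-L}$. Let $J=-J\subseteq\mathbb T$ be a union of at most two arcs, of total measure at most $K/T$. Let $\mathcal V_0\subseteq\R^T$ be spanned by the eigenvectors of $\Toep_T(\mathbf 1_{\mathbb T\setminus J})$ with eigenvalue at most $\eta^3$, and put $\mathcal V=\mathcal V_0\otimes\R^m$. Then
\[
\Prob\bigl(\exists f\in\mathcal V:\ \|Uf\|<\eta\sqrt N\|f\|\bigr)
\le\exp\Bigl(c_1\frac NTK\log(KL)-\frac1{40}\Lambda_{N,T}(L)\Bigr).
\]
\end{proposition}
\begin{proof}
\emph{Step 1: the range of $h$.} The positive semidefinite matrix $\Toep_T(\mathbf 1_J)$ has trace at most $K$, and it is at least $1/2$ on $\mathcal V_0$. Hence $\dim\mathcal V_0\le2K$.

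Let $f\in\mathcal V$ be a unit vector. Then $\int_{\mathbb T\setminus J}|f|^2\le\eta^3$, and
\[
T/(2K)\le\max_\theta|f(\theta)|^2\le T .
\]
In Lemma~\ref{lem:unc} we therefore have $F\ge L-\frac12\log(2K)\ge L/2$. For an upper bound on $h$, split the integral \eqref{eq:h} over $J$ and its complement, and use $\log(1+y)\le y$ on the complement. We obtain
\begin{equation}\label{eq:range}
\tfrac1{40}L\min(L,T)\le h(f)\le\tfrac K2\log(1+\eta^{-2})+\tfrac\eta2\le2KL .
\end{equation}

Put $H=\lceil2KL\rceil+1$ and $M=(3+L)\sqrt{2K}$. For $c_1$ large, $\eta\le1/(4H)$. Let $\mathcal S$ be a maximal $(\eta/M)$-separated subset of the unit sphere of $\mathcal V$. For integers $1\le j\le H-1$, let
\[
\mathcal S_j=\{f\in\mathcal S:\ j-1<h(f)\le j\}.
\]
These sets partition $\mathcal S$. In Steps 2 and 3 we prove
\begin{equation}\label{eq:entropy}
|\mathcal S_j|\le e^{mj}(KL)^{O(mK)} .
\end{equation}

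\emph{Step 2: a randomly shifted frequency grid.} For $\alpha\in[0,2\pi)$ and $0\le l<T/2$, define
\[
\theta_l=\frac{2(\alpha+2\pi l)}{T},\qquad z_l(f)=\frac{f(\theta_l)}{\sqrt T}\in\mathbb C^m .
\]
We have $f(\theta_l)=\sum_{k<T/2}(f_k+e^{i\alpha}f_{k+T/2})e^{ik\theta_l}$. For real $f$, the discrete Parseval identity gives
\begin{equation}\label{eq:grid}
\sum_l|z_l(f)|^2=\frac12\sum_{k<T/2}|f_k+e^{i\alpha}f_{k+T/2}|^2
\ge\frac{1-|\cos\alpha|}{2}\|f\|^2\ge\frac{\sin^2\alpha}{4}\|f\|^2 .
\end{equation}
Call $\alpha$ \emph{admissible} for $f\in\mathcal S_j$ if
\[
\sum_l\log\Bigl(1+\frac{|z_l(f)|^2}{\eta^2}\Bigr)\le j+1,\qquad
\sum_{l:\,\theta_l\notin J}|z_l(f)|^2\le\eta^2,\qquad
|\sin\alpha|\ge\frac1{4H}.
\]
Draw $\alpha$ uniformly. For any integrable $\varphi$, the mean of $\sum_l\varphi(\theta_l)$ is $\frac T2\int\varphi$. The first sum above thus has mean $h(f)\le j$, and the second has mean at most $\eta^3$. By Markov's inequality, the first condition holds with probability at least $1/(j+1)\ge1/H$, and the second fails with probability at most $\eta\le1/(4H)$. The third fails with probability at most $1/(4H)$.

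So $\alpha$ is admissible for each $f\in\mathcal S_j$ with probability at least $1/(2H)$. Fix an $\alpha$ that is admissible for at least $|\mathcal S_j|/(2H)$ members of $\mathcal S_j$.

\emph{Step 3: counting these members.} At most $K/2+2\le3K$ grid points lie in $J$. For each such point, record the integer
\[
n_l=\bigl\lceil\log(1+|z_l(f)|^2/\eta^2)\bigr\rceil\in\{0,\dots,H\}.
\]
There are at most $(H+1)^{3K}$ possible records, and each satisfies $\sum_ln_l\le j+1+3K$.

Given the record, $z_l(f)$ lies in a ball of radius $\eta e^{n_l/2}$ in $\mathbb C^m\cong\R^{2m}$. This ball is covered by at most $9^me^{mn_l}$ balls of radius $\eta$. Assign one of them to $f$ for each $l$ with $\theta_l\in J$. This divides the filters into at most
\[
(H+1)^{3K}\,9^{3mK}\,e^{m(j+1+3K)}
\]
classes.

If $f$ and $f'$ lie in the same class, then $\sum_l|z_l(f-f')|^2\le4\eta^2(3K+1)\le16K\eta^2$. By \eqref{eq:grid}, $\|f-f'\|\le32H\sqrt K\,\eta$. The filters are $(\eta/M)$-separated in a space of dimension at most $2mK$. By comparison of volumes, a class has at most $(1+64HM\sqrt K)^{2mK}$ members. Multiplying the two counts, and then by $2H$, proves \eqref{eq:entropy}.

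\emph{Step 4: the union bound.} Apply Lemma~\ref{lem:norm} to an orthonormal basis of $\mathcal V_0$. Except with probability $e^{-L^2N/(2T)}$, the norm of $U$ on $\mathcal V$ is at most $M\sqrt N$. In that case, a unit vector $f\in\mathcal V$ with $\|Uf\|<\eta\sqrt N$ yields an $f'\in\mathcal S$ with $\|Uf'\|\le2\eta\sqrt N$.

By Lemma~\ref{lem:ball}, \eqref{eq:range} and \eqref{eq:entropy}, such an $f'$ exists with probability at most
\[
\sum_j|\mathcal S_j|\,e^{(N/T)(3-j)}
\le H\,(KL)^{O(mK)}\,e^{3N/T}\exp\Bigl(-\Bigl(\frac NT-m\Bigr)\frac{L\min(L,T)}{40}\Bigr).
\]
Since $m\le N/T$ and $L^2N/T\ge\Lambda_{N,T}(L)$, the proposition follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pe}}
Let $L_0=\lceil c_2\epsilon^{-2}\log(2/\epsilon)\rceil$. By taking $c_2$ large, we can make $\log(L/\epsilon)/(\epsilon^2L)$ smaller than any prescribed absolute constant for all $L\ge L_0$. A \emph{level} is an integer $L\ge L_0$. We write $\eta=e^{-L}$ and $\Lambda(L)=\Lambda_{N,T}(L)$. Note that $N\le2(N-d)/\epsilon$, and that $\Lambda(L)\ge\epsilon L$ is large.

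We will define what it means for a level to be \emph{good} at a frequency $\phi$, in such a way that
\begin{equation}\label{eq:good}
\Prob(L\text{ is not good at }\phi)\le e^{-c\Lambda(L)} .
\end{equation}
We then let $L(\phi)$ be the smallest good level at $\phi$, and put $W(\phi)=e^{3L(\phi)}$. By \eqref{eq:good} and Fubini's theorem, $W$ is almost surely finite almost everywhere.

\medskip\noindent
\emph{Step 1: short horizons, $T<16/\epsilon$.} Call $L$ good, at every frequency, if $\|Uf\|\ge\eta\sqrt N\|f\|$ for all $f$. Here $T\le L$, so $\Lambda(L)=(N-d)L$. A unit filter has $F\ge L-\frac12\log T$, and Lemma~\ref{lem:unc} gives $h(f)\ge T(L-2T)$.

Put $M=(3+L)\sqrt T$, and take an $(\eta/M)$-net of the unit sphere with at most $(3M/\eta)^d$ points. By Lemma~\ref{lem:norm} with $R=I_T$ and by Lemma~\ref{lem:ball}, the level fails to be good with probability at most
\[
e^{-L^2N/(2T)}+\exp\bigl(-(N-d)L+N(\log(3M)+4T)\bigr)\le2e^{-\Lambda(L)/2}.
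\]
This proves \eqref{eq:good}, and \eqref{eq:pe} holds with $\omega=W$. In Steps 2--5 we assume $T\ge16/\epsilon$.

\medskip\noindent
\emph{Step 2: trading rows for taps.} Choose an integer $\ell\in[\epsilon T/8,\epsilon T/4]$ such that $T'=T+\ell$ is even, and put $N'=N-\ell$. Let $U'$ be the $N'\times mT'$ data matrix with horizon $T'$, formed from the same inputs $u_1,\dots,u_{\bar N}$. Then
\[
T'\le2T,\qquad N'\ge N/2,\qquad N'-mT'\ge(N-d)/2,
\]
and so $\Lambda_{N',T'}(L)\ge\Lambda(L)/4$.

Let $q$ be a complex scalar filter supported on $\{0,\dots,\ell\}$. For $T'\le t\le\bar N$ we have the exact identity $(U'(q*f))_t=\sum_jq_j(Uf)_{t-j}$. Thus $U'(q*f)$ is a subvector of $q*(Uf)$, and
\begin{equation}\label{eq:commute}
\|U'(q*f)\|^2\le\int|q(\psi)|^2\,|(Uf)(\psi)|^2\,d\psi .
\end{equation}

\medskip\noindent
\emph{Step 3: good levels.} Fix a level $L$ and a frequency $\phi$. Put
\[
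\nu=4L+1,\qquad b=\Bigl\lfloor\frac{\ell}{\nu+3}\Bigr\rfloor+1,\qquad K=T'\min(1,6/b).
\]
Then $(\nu+3)(b-1)\le\ell$ and $\max(1,T'/b)\le K\lesssim\epsilon^{-1}\min(L,T)$.

Let $a$ be the scalar filter with taps $a_k=e^{-ik\phi}/b$ for $0\le k<b$. It satisfies
\begin{equation}\label{eq:box}
a(\phi)=1,\qquad\int|a|^2=\frac1b,\qquad|a(\psi)|\le\min\Bigl(1,\frac{\pi}{b|\psi-\phi|}\Bigr).
\end{equation}
Let $J$ be the set of frequencies within distance $e\pi/b$ of $\phi$ or of $-\phi$. Its measure is at most $K/T'$, and $|a|\le1/e$ outside it. Let $\mathcal V_0\subseteq\R^{T'}$ and $\mathcal V$ be the spaces that Proposition~\ref{prop:band} associates with $J$ at horizon $T'$. Let $\Pi$ be the orthogonal projector onto $\mathcal V_0$.

Let $R$ be the matrix that convolves a scalar filter of $T+3(b-1)$ taps with the $\nu$-fold convolution power $a^{*\nu}$, pads the result with zeros to length $T'$, and applies $I-\Pi$. Since $I-\Pi\preceq\eta^{-3}\Toep_{T'}(\mathbf 1_{\mathbb T\setminus J})$,
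\begin{equation}\label{eq:R}
\|R\|_F^2\le T'\eta^{-3}\int_{\mathbb T\setminus J}|a|^{2\nu}
\le T'\eta^{-3}\,\frac{e^{-2(\nu-1)}}{b}\le K\eta^5 .
\end{equation}

Call $L$ good at $\phi$ if
\[
\|U'z\|\ge\eta\sqrt{N'}\|z\|\ \text{ for all }z\in\mathcal V,
\qquad\text{and}\qquad
\|U'(R\otimes I_m)\|\le2(3+L)\sqrt{N'}\|R\|_F .
\]
The choice of $L_0$ ensures $L\ge c_1\log(2K)$, so Proposition~\ref{prop:band} applies to $U'$. The positive term in its exponent satisfies
\[
c_1\frac{N'}{T'}K\log(KL)\lesssim\frac{\log(L/\epsilon)}{\epsilon^2L}\,\Lambda(L).
\]
The first condition therefore fails with probability at most $e^{-\Lambda(L)/200}$. By Lemma~\ref{lem:norm}, applied to the real and imaginary parts of $R$, the second fails with probability at most $2e^{-L^2N/(8T)}$. This proves \eqref{eq:good}.

\medskip\noindent
\emph{Step 4: an inequality at one frequency.} Suppose that $L$ is good at $\phi$, and let $f\in\R^d$. Put $g=a^{*3}*f$ and $z=a^{*\nu}*g$. Then
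\[
z=(\Pi\otimes I_m)z+(R\otimes I_m)g .
\]
Since $U'$ is real, its lower bound on $\mathcal V$ extends to the complex span of $\mathcal V$. The triangle inequality and \eqref{eq:R} give
\[
\|z\|\le\frac{\|U'z\|}{\eta\sqrt{N'}}+\Bigl(1+\frac{2(3+L)}{\eta}\Bigr)\|R\|_F\|g\|
\le\frac{\|U'z\|}{\eta\sqrt{N'}}+\eta\|g\| .
\]

Define
\[
\rho(\theta)=(1+T|\theta|)^{-2},\qquad
(\mathcal P\varphi)(\theta)=T\int\rho(\theta-\psi)\varphi(\psi)\,d\psi,\qquad
\mu(\psi)=\frac{|(Uf)(\psi)|^2}{N}.
\]
By \eqref{eq:box}, $|a(\psi)|^2\le(5K)^2\rho(\phi-\psi)$. Also $|f(\phi)|^2=|z(\phi)|^2\le T'\|z\|^2$. Apply \eqref{eq:commute} with $q=a^{*(\nu+3)}$, for which $|q(\psi)|\le|a(\psi)|$. We get
\[
|f(\phi)|^2\le\frac{200K^2}{\eta^2}\,(\mathcal P\mu)(\phi)
+4(5K)^6\eta^2\;T\!\int\rho(\phi-\psi)^3|f(\psi)|^2d\psi .
\]
For $L\ge L_0$, the two coefficients are at most $e^{3L}$ and $1/2$. Taking $L=L(\phi)$, we conclude that whenever $W(\phi)$ is finite, every $f$ satisfies
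\begin{equation}\label{eq:local}
|f(\phi)|^2\le W(\phi)\,(\mathcal P\mu)(\phi)+\frac T2\int\rho(\phi-\psi)^3|f(\psi)|^2d\psi .
\end{equation}

\medskip\noindent
\emph{Step 5: combining the frequencies.} The kernel satisfies
\[
\rho\le1,\qquad T\int\rho\le1,\qquad\rho(\theta-\phi)\rho(\phi-\psi)\le\rho(\theta-\psi).
\]
Let $S(\theta)=T\int\rho(\theta-\psi)^2|f(\psi)|^2d\psi$, which is finite. Multiply \eqref{eq:local} by $T\rho(\theta-\phi)^2$ and integrate over $\phi$. Use the product inequality once in the first term and twice in the second. The result is
\[
S(\theta)\le(\mathcal PW)(\theta)\,(\mathcal P\mu)(\theta)+\tfrac12S(\theta).
\]
The last term of \eqref{eq:local} is at most $S(\phi)/2$. Hence
\[
|f|^2\le(W+\mathcal PW)\,\mathcal P\mu\qquad\text{almost everywhere.}
\]
Put $\omega=W+\mathcal PW$. Then $\int|f|^2/\omega\le\int\mathcal P\mu\le\int\mu=\|Uf\|^2/N$, which is \eqref{eq:pe}.

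\medskip\noindent
\emph{Step 6: moments.} This step covers both ranges of $T$. Let $c_0=c/21$, with $c\le1$ as in \eqref{eq:good}. For $1\le k\le c_0(N-d)$, put
\[
L_1=\max\Bigl(L_0,\ \Bigl\lceil\frac{7kT}{c(N-d)}\Bigr\rceil\Bigr).
\]
Then $c\Lambda(L)\ge7kL$ for all $L\ge L_1$. The event $L(\phi)=L+1$ requires $L$ not to be good at $\phi$. Therefore
\[
\E W(\phi)^k\le e^{3kL_1}+\sum_{L\ge L_1}e^{3k(L+1)-7kL}\le2e^{3kL_1}.
\]
Minkowski's inequality and $T\int\rho\le1$ give $(\E\,\omega(\theta)^k)^{1/k}\le4e^{3L_1}$. This is \eqref{eq:mom}. \qed

\subsection{Proof of Theorem~\ref{thm:inv}}
From now on, fix
\[
k=\max\bigl(2,\ c_0(N-d)/T\bigr).
\]
By \eqref{eq:A}, $k\le c_0(N-d)$ and $kT/(N-d)\le2/\epsilon$. So \eqref{eq:mom} gives $\E\,\omega(\theta)^k\le\ke^k$. In particular, $\omega$ is almost surely finite almost everywhere, and \eqref{eq:pe} shows that $U$ has full column rank.

Put $\Gamma=N(U^\top U)^{-1}$. By Parseval's identity, the Cauchy--Schwarz inequality and \eqref{eq:pe}, every $g\in\R^d$ satisfies
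\begin{equation}\label{eq:dual}
g^\top\Gamma g=\max_{f\ne0}\frac{N\langle g,f\rangle^2}{\|Uf\|^2}\le\int\omega(\theta)|g(\theta)|^2d\theta .
\end{equation}
Taking expectations proves the upper bound in \eqref{eq:matrix}. The lower bound follows from convexity of the matrix inverse and $\E U^\top U=NI_d$.

Apply \eqref{eq:dual} to an orthonormal eigenbasis $(g_j)$ of $\Gamma$. Jensen's inequality and $\sum_j|g_j(\theta)|^2=d$ give
\begin{equation}\label{eq:schatten}
\E\tr\Gamma^k\le d\int\E\,\omega(\theta)^k\,d\theta\le d\,\ke^k .
\end{equation}
This bound lets us discard the small singular values and apply Lemma~\ref{lem:bbvh} to the rest.

\begin{lemma}\label{lem:compare}
Under \eqref{eq:A},
\[
\E\diag\bigl(N(UU^\top)^+,\ \Gamma\bigr)=\frac{\diag(d\,I_N,\ N I_d)}{N-d-1}+\Delta_1+\Delta_2,
\]
where $\|\Delta_1\|\le\ke T/N$ and $\|\Delta_2\|_*\le\ke\,d\,e^{-k}$.
\end{lemma}
\begin{proof}
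Let $U_0$ be an $N\times d$ matrix of independent standard Gaussians. Put
\[
X=\frac1{\sqrt N}\begin{bmatrix}0&U\\U^\top&0\end{bmatrix},
\]
and define $X_0$ from $U_0$ in the same way. The left side of the lemma is $\E(X^2)^+$. By \eqref{eq:wishart} and rotational invariance, the first term on the right is $\E(X_0^2)^+$.

\emph{Small singular values.} The matrix $U_0$ is the data matrix for $d$ inputs and horizon one. Theorem~\ref{thm:pe} applies to it, so \eqref{eq:schatten} holds for $U_0$ with the same $k$. Let $t$ be $e$ times the constant $\ke$ in \eqref{eq:schatten}. Take a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes on $[0,1/2]$ and equals one on $[1,\infty)$. Set $\varphi(x)=x^{-2}\chi(tx^2)$, with $\varphi(0)=0$.

Let $\gamma_j$ be the eigenvalues of $\Gamma$. The nonzero eigenvalues of $X$ are $\pm\gamma_j^{-1/2}$. Thus $(X^2)^+-\varphi(X)$ is positive semidefinite, and its expected trace is at most
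\[
2\,\E\sum_j\gamma_j\mathbf 1\{\gamma_j>t\}\le2t^{1-k}\,\E\tr\Gamma^k\le2t\,d\,e^{-k}.
\]
The same holds for $X_0$. Let $\Delta_2$ be the difference of these two expected remainders.

\emph{The bulk.} It remains to bound $\Delta_1=\E\varphi(X)-\E\varphi(X_0)$. Write $X=\sum_ig_iA_i$, with one term for each scalar input. Since $\E UU^\top=dI_N$ and $\E U^\top U=NI_d$, we have $\sigma(X)=1$. The $A_i$ have disjoint supports and $\|A_i\|_F^2\le2T/N$, so $v(X)^2\le2T/N$. Both statements also hold for $X_0$.

The two free models have the same matrix-valued moments $M_j=(\mathrm{id}\otimes\mathsf t)[X_{\rm free}^j]$. Indeed, with $\mathcal L(M)=\sum_iA_iMA_i$, the semicircular moment recursion reads
\[
M_0=I,\qquad M_1=0,\qquad M_{j+2}=\sum_{l=0}^j\mathcal L(M_l)\,M_{j-l}.
\]
In both models, $\mathcal L$ maps $\diag(aI_N,bI_d)$ to $\diag((bd/N)I_N,aI_d)$. By induction, all $M_j$ have this form and agree. The free resolvents in Lemma~\ref{lem:bbvh} therefore agree for large $|z|$, and by analyticity for all $z\notin\R$. That lemma and its adjoint give
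\[
\|\E(z-X)^{-1}-\E(z-X_0)^{-1}\|\le\frac{4T}{N\,|\operatorname{Im}z|^5}.
\]

Now use the Helffer--Sj\"ostrand formula \citep[Chapter 2]{Dav95},
\[
\varphi(X)=-\frac1\pi\int_{\mathbb C}\bar\partial\tilde\varphi(z)\,(z-X)^{-1}\,dx\,dy,
\qquad
\tilde\varphi(x+iy)=\chi_1(y)\sum_{j=0}^5\frac{\varphi^{(j)}(x)(iy)^j}{j!}.
\]
Here $\chi_1$ is a fixed smooth cutoff, equal to one on $[-1,1]$ and supported in $[-2,2]$. The formula holds for smooth compactly supported functions, and it extends to our $\varphi$ by truncation. We have $|\bar\partial\tilde\varphi(x+iy)|\lesssim|y|^5\sum_{j\le6}|\varphi^{(j)}(x)|$, and this derivative vanishes for $|y|>2$. Consequently
\[
\|\Delta_1\|\lesssim\frac TN\sum_{j=0}^6\|\varphi^{(j)}\|_{L^1(\R)}\lesssim\frac TN\,t^4\le\ke\frac TN .\qedhere
\]
\end{proof}

Taking the trace of the lower block in Lemma~\ref{lem:compare} gives
\[
\Bigl|\E\tr\Gamma-\frac{Nd}{N-d-1}\Bigr|\le\ke\,d\Bigl(\frac TN+e^{-k}\Bigr).
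\]
Since $e^{-k}\le1/k\le2T/(c_0\epsilon N)$ and $Nd/(N-d-1)\ge d$, this proves \eqref{eq:trace}. \qed

\subsection{Proofs of Theorems~\ref{thm:risk} and~\ref{thm:dist}}\label{sec:last}
We restore $\sigma_u$, and write $\Gamma=\sigma_u^2N(U^\top U)^{-1}$. Unrolling \eqref{eq:sys} gives
\[
Y=UG^\top+Z+E,
\]
where $Z$ has rows $\zeta_t^\top$ and $E$ has rows $\bigl(\sum_{j=T}^tCA^{j-1}Bu_{t-j}\bigr)^\top$. The matrix $Z$ is centered and independent of $(U,E)$.

Put $\Sigma=\E ZZ^\top$, so that $\tr\Sigma=N\bar\sigma^2$. For $a\in\R^N$, Parseval's identity gives $a^\top\Sigma a=\E\|\sum_ta_t\zeta_t\|^2\le\sigma_\infty^2\|a\|^2$. Thus $\|\Sigma\|\le\sigma_\infty^2$. If $\sigma_w=0$, then $\Sigma=p\sigma_v^2I_N$.

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
We have $(\hat G-G)^\top=U^+Z+U^+E$, and the cross term has mean zero. Hence
\[
\E\|\hat G-G\|_F^2=\tr\bigl(\Sigma\,\E(UU^\top)^+\bigr)+\beta,\qquad\beta=\E\|U^+E\|_F^2 .
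\]
The first term is at most $\sigma_\infty^2\,\E\tr(U^\top U)^{-1}$, with equality if $\sigma_w=0$. Theorem~\ref{thm:inv} gives the stated upper bound on this term, and the bound on $\delta$ for $\sigma_w=0$. In general, the upper block of Lemma~\ref{lem:compare} gives
\[
\Bigl|\sigma_u^2\tr\bigl(\Sigma\,\E(UU^\top)^+\bigr)-\frac{\bar\sigma^2d}{N-d-1}\Bigr|
\le\frac{\|\Delta_1\|\tr\Sigma+\|\Delta_2\|_*\|\Sigma\|}{N}
\le\ke\Bigl(\bar\sigma^2\frac TN+\sigma_\infty^2\frac dN\,e^{-k}\Bigr).
\]
Dividing by $\bar\sigma^2d/(N-d-1)\ge\bar\sigma^2mT/N$ gives the general bound on $\delta$.

The matrix $E$ is centered Gaussian with $\E\|E\|_F^2\le N\sigma_u^2\tau^2$, so $\E\|E\|_F^4\le3(N\sigma_u^2\tau^2)^2$. By the Cauchy--Schwarz inequality and \eqref{eq:schatten},
\[
\beta\le\sqrt3\,\tau^2\bigl(\E\|\Gamma\|^2\bigr)^{1/2}\le\ke\,d^{1/k}\,\tau^2 .
\]
Since $k\ge\max(2,c_0\epsilon m)$, we have $d^{1/k}\le\sqrt T\,e^{1/(c_0\epsilon)}$. This proves \eqref{eq:risk}.

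Finally, let $\sigma_w=0$ and $\tau=0$. Give the entries of $G$ independent $\mathcal N(0,\lambda)$ priors. The Bayes risk is
\[
p\sigma_v^2\,\E\tr\bigl(U^\top U+\sigma_v^2\lambda^{-1}I_d\bigr)^{-1},
\]
and it is a lower bound for the worst-case risk of every estimator. As $\lambda\to\infty$, it increases to $p\sigma_v^2\,\E\tr(U^\top U)^{-1}$, which is the risk of $\hat G$ at every $G$. The last claim follows from \eqref{eq:matrix}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dist}]
Let $Q=\frac1r[\,U_1^+\ \cdots\ U_r^+\,]$. Each $U_i$ is distributed as a data matrix with $s$ rows, so it has full column rank almost surely. Hence $(\bar G-G)^\top=QZ+QE$, and the cross term again has mean zero. By Theorem~\ref{thm:inv},
\[
\E\|QZ\|_F^2\le\|\Sigma\|\,\E\|Q\|_F^2
\le\frac{\sigma_\infty^2}{r}\,\E\tr(U_1^\top U_1)^{-1}
\le\frac{\sigma_\infty^2}{\sigma_u^2}\cdot\frac{d}{r(s-d-1)}\Bigl(1+\ke\frac Ts\Bigr).
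\]
Let $E_i$ be the $i$th block of rows of $E$. Convexity gives $\|QE\|_F^2\le\frac1r\sum_i\|U_i^+E_i\|_F^2$. The argument that bounded $\beta$ applies to each block, so every term has expectation at most $\ke\sqrt T\,\tau^2$. Substituting $r=N/s$ completes the proof.
\end{proof}

\end{document}
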